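# When Do Eigenvalue Constraints Remove All Spurious Local Maximizers?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bound $c$ on the ratio of the scatter eigenvalues makes maximum likelihood for normal mixtures well posed. We ask how large $c$ may be before a second local maximizer appears. For any two groups of radius $r$ at distance $\Delta$ in $\mathbb R^p$, $p\ge2$, the constrained two-component likelihood has a single local maximizer for all $c$ up to a multiple of $\Delta^2\log p/(pr^2)$, and this order is optimal. For well-separated normal groups in high dimension, we find the critical $c$ up to a factor $1+o(1)$. It depends on how well the group proportion is approximated by fractions with small denominators. Its order is $\Delta^2p^{-2}\log n$ for proportion $1/2$, $\Delta^2p^{-5/3}$ for the golden section, and $\Delta^2p^{-3/2}$ for $1/2+p^{-1/2}$.

*Keywords:* Mixtures; eigenvalue constraints; local maximizers; EM algorithm; Diophantine approximation.

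## 1 Introduction

The likelihood of a normal mixture with unequal scatter matrices is unbounded (Day 1969) and can have arbitrarily many critical points (Améndola et al 2016). A standard remedy restricts the relative sizes of the scatter eigenvalues (Hathaway 1985; Ingrassia and Rocci 2007). García-Escudero, Gordaliza, Matrán and Mayo-Iscar (2015) proved existence and consistency of the global maximizer when the eigenvalue ratio is at most $c$, and gave an EM algorithm for this problem.

Their simulations suggest that the constraint also simplifies the likelihood surface. With two groups and $c=1$ or $6$, more than 98% of the random starts reach the right solution. With $c=100$ in dimension 10, at most about 3% do. We ask whether the constraint can remove *every* competing local maximizer, and for which values of $c$.

The closest positive results concern either global maximizers or known scatter matrices. Coretto and Hennig (2023) showed that the constrained global maximizer of the population likelihood recovers well-separated groups. With known scatter, global analyses of two-component models were given by Xu et al (2016) and Daskalakis et al (2017), and by Mei et al (2018) for the sample likelihood. Balanov and Bendory (2026) excluded bad population maxima for univariate mixtures with free weights and known common variance. On the negative side, Jin et al (2016) found bad maxima with three equally weighted components. Lederman et al (2026) showed that, in high dimension with strong noise, the pull of each observation on its own center creates many fixed points of $k$-means.

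Here the weights, the means and both scatter matrices are unknown, and all local maximizers of the sample likelihood are considered. We prove a uniqueness result that needs no distributional assumption, and then locate the value of $c$ at which uniqueness fails for normal groups. The first spurious solutions also rely on the pull of observations on their own component, but they occur at arbitrarily large separation.

Section 2 states the problem and the results. Section 3 computes the threshold in some examples, and Section 4 discusses the scope of the results. Proofs are given in the Appendix.

## 2 Problem statement and theoretical results

Write $\varphi_g=\varphi(\cdot;\mu_g,\Sigma_g)$ for the $p$-variate normal density and consider

$$\ell(\theta)=\sum_{i=1}^n\log\big[\pi_1\varphi_1(x_i)+\pi_2\varphi_2(x_i)\big].\tag{1}$$

The set $\Theta_c$ consists of the parameters with $\pi_1,\pi_2>0$, $\pi_1+\pi_2=1$, and

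**(ER)** the largest eigenvalue of $\Sigma_1,\Sigma_2$ is at most $c$ times the smallest, where $c\ge1$.

Local maximizers are taken relative to $\Theta_c$, need not be strict, and are counted up to exchange of labels. Fix $\rho_*>0$. The sample will satisfy:

**(TG)** *Two groups.* It has at least three distinct points, and $x_i=\Delta b_ie+z_i$ with $\Delta>0$, $\|e\|=1$ and $b_i\in\{0,1\}$. The groups $I_j=\{i:b_i=j\}$ have proportions $\rho_j=|I_j|/n\ge\rho_*$.

Put $\rho=\rho_1$ and $q=\rho(1-\rho)$. A global maximizer exists by Proposition 2.1 of García-Escudero et al (2015), since a component of weight zero can be replaced by a copy of the other one. We call a local maximizer *spurious* if assignment by largest posterior probability does not reproduce the groups.

**Proposition 2.1** *There is $\gamma>0$, depending only on $\rho_*$, such that the following holds. If* (TG) *holds, $p\ge2$, $\|z_i\|\le r$ for all $i$, and*

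$$1\le c\le\gamma\,\frac{\Delta^2}{r^2}\,\frac{\log p}{p},$$

*then $\ell$ has exactly one local maximizer in $\Theta_c$, and it is not spurious.*

The idea is that, when both components stretch across the two groups, (ER) makes their variances along $e$ about $p$ times too small. Such a fit is stable only if its posterior probabilities are almost all close to 0 or 1. Its smaller component must then reproduce the proportion $\rho$ with whole observations.

To quantify this, take positive integers $k_0,k_1$ and put

$$k=k_0+k_1,\qquad s_j=p\Big(\frac{k_j}{k\rho_j}-1\Big).$$

We say that $(k_0,k_1)$ is *stable at level* $y\ge k$ if, for $j=0,1$,

$$y-k-k\log(y/k)+2s_j\ge2\log(np),\tag{2}$$

$$y/k_j+k\log(y/k)-2s_j\ge2\log p.\tag{3}$$

Both left sides increase with $y$. Let $y_*$ be the smallest level at which some pair is stable, and define

$$c_*=q\,\Delta^2\,y_*/p^2 .$$

**Proposition 2.2** *Assume* (TG) *with fixed labels and independent $z_i\sim N_p(0,I)$. Let $p\to\infty$ with $p\le n\le\exp(p^{1/3})$ and $\Delta\ge p\sqrt{\log n}$. For every $\varepsilon\in(0,1)$, with probability tending to one:*

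*(a) For all $1\le c\le(1-\varepsilon)c_*$, there is exactly one local maximizer, and it is not spurious.*

*(b) Let $c=(1+\varepsilon)c_*$ and let $(k_0,k_1)$ be stable at level $y_*$. Every set of $k_0$ observations from $I_0$ and $k_1$ from $I_1$ is a cluster of a spurious, non-global local maximizer.*

*Moreover, with constants depending only on $\rho_*$,*

$$y_*\asymp\log n+\omega,\qquad \omega=\min_{k\in\mathbb N,\;h\in\mathbb Z}\Big\{k+p\Big|\rho-\frac hk\Big|\Big\}\le2\sqrt p.\tag{4}$$

The last result explains why a large separation is needed.

**Proposition 2.3** *Assume* (TG) *with fixed labels and independent $z_i\sim N_p(0,I)$. Let $p\to\infty$, $n/p\to\infty$, $\log n=o(p)$ and $\Delta^2=o(p)$. With probability tending to one, for every $c\ge1$, each observation is a one-point cluster of some local maximizer.*

## 3 Examples

We work under the assumptions of Proposition 2.2. Choosing $j$ with $s_j\le0$ in (2), we see that every stable pair satisfies

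$$y\ge2\log(np)+k+2p\,|k_1/k-\rho|/\rho_j.\tag{5}$$

### 3.1 Nearly equal groups

Let $|\rho-1/2|=o(p^{-1/2})$. The pair $(1,1)$ is stable at a level $(1+o(1))(2\log(np)+4p|\rho-1/2|)$, which is $o(\sqrt p)$. By (5), no pair with $k_0=k_1$ does asymptotically better. Any other pair has $|k_1/k-1/2|\ge1/(2k)$ and needs a level of order at least $\sqrt p$. Hence

$$c_*\sim\Delta^2\Big(\frac{\log(np)}{2p^2}+\frac{|\rho-1/2|}{p}\Big).$$

Taking $\rho=1/2$, $n=2p$ and $r^2=2p$ shows that the order in Proposition 2.1 is optimal.

### 3.2 A slight imbalance

Let $\rho=1/2+p^{-1/2}+O(1/p)$. In (4), a fraction equal to $1/2$ costs at least $\sqrt p-O(1)$. Any other costs at least

$$k+p/(2k)-\sqrt p-O(1)\ge(\sqrt2-1)\sqrt p-O(1).$$

Thus $c_*\asymp\Delta^2p^{-3/2}$, the largest possible order. This small imbalance widens the safe range of $c$ by a factor of order $\sqrt p/\log n$.

### 3.3 The golden section

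Let $\rho=\xi+O(1/p)$, where $\xi$ is irrational with bounded partial quotients, such as $(\sqrt5-1)/2$. Then $|\xi-h/k|\gtrsim k^{-2}$ for all fractions, and this order is attained by a convergent with $k\asymp p^{1/3}$. Hence $c_*\asymp\Delta^2p^{-5/3}$. By (5), the spurious clusters in Proposition 2.2(b) have size of order $p^{1/3}$. The number of local maximizers therefore passes from one to at least $n^{\delta p^{1/3}}$, for some $\delta>0$, across the threshold.

## 4 Discussion

For two well-separated groups, the eigenvalue constraint can remove all spurious local maximizers. The range of $c$ in which it does so depends on the separation, the dimension and the arithmetic of the group sizes. It cannot be read from the true eigenvalue ratio, which is 1 in all our examples.

The results concern two components and describe local maximizers, not the basins of attraction of the algorithm. Proposition 2.2 locates the first failure of uniqueness and does not describe all larger $c$. We have not determined the threshold for separations between $\sqrt p$ and $p\sqrt{\log n}$.

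## A Appendix: Proofs

### A.1 The M-step

A *membership* is an array $\tau_{ig}\ge0$ with $\tau_{i1}+\tau_{i2}=1$ and neither column zero. We view it as a point of $[0,1]^n$. As in Hathaway (1986),

$$J(\theta,\tau):=\sum_{i,g}\tau_{ig}\log\frac{\pi_g\varphi_g(x_i)}{\tau_{ig}}\le\ell(\theta),$$

with equality when $\tau$ consists of the posterior probabilities of $\theta$. In the *natural coordinates* $(\pi_1,\Sigma_g^{-1}\mu_g,\Sigma_g^{-1})$, the set $\Theta_c$ is convex and $J(\cdot,\tau)$ is strictly concave.

Its maximizer, the *M-step* of $\tau$, is as follows (Fritz et al 2013; García-Escudero et al 2015, Step 2.2). Put $\pi_g=\sum_i\tau_{ig}/n$ and $w_{ig}=\tau_{ig}/(n\pi_g)$. Let $\mu_g$ and $T_g$ be the mean and covariance of the sample with weights $w_{ig}$. Then $\Sigma_g$ is $T_g$ with its eigenvalues truncated to an interval $[m,M]$, where $M=cm$. We may take $m$ to be the smallest eigenvalue of $\Sigma_1,\Sigma_2$. Optimality under a common rescaling of both matrices gives

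$$\sum_g\pi_g\operatorname{tr}(\Sigma_g^{-1}T_g)=p,\qquad\text{hence}\qquad m\le\frac1p\sum_g\pi_g\operatorname{tr}T_g\le M.\tag{6}$$

**Lemma A.1** *(a) A local maximizer is the M-step of its posterior probabilities. In particular, $w_{i1}/w_{i2}=\varphi_1(x_i)/\varphi_2(x_i)$. For all affine functions $A_1,A_2$, it satisfies*

$$\sum_i\tau_{i1}\tau_{i2}\big(A_1(x_i)-A_2(x_i)\big)^2\le n\sum_g\pi_g\big(A_g(\mu_g)^2+\nabla A_g'\Sigma_g\nabla A_g\big).\tag{7}$$

*(b) Let $\mathcal B$ be a compact set of memberships. Suppose that the posterior probabilities of the M-step of every $\tau\in\mathcal B$ lie in the interior of $\mathcal B$ relative to $[0,1]^n$. Then some local maximizer has its posterior probabilities in $\mathcal B$.*

*Proof:* (a) A local maximizer of $\ell$ is a local maximizer of the concave minorant $J(\cdot,\tau)$, which proves the first claim. Now take weights proportional to $\pi_g\exp(tA_g(\mu_g))$ and means $\mu_g+t\Sigma_g\nabla A_g$. The second derivative of $\ell$ at $t=0$ is the left side of (7) minus its right side, plus $n(\sum_g\pi_gA_g(\mu_g))^2$. It must be nonpositive.

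(b) By (6), the M-steps of $\mathcal B$ lie in a compact subset of $\Theta_c$. So $F(\tau)=\max_\theta J(\theta,\tau)$ is continuous on $\mathcal B$. Let $\tau^*$ maximize it there and let $\theta^*$ be its M-step. Every $\theta$ near $\theta^*$ has posterior probabilities $\tau\in\mathcal B$, so $\ell(\theta)\le F(\tau)\le F(\tau^*)\le\ell(\theta^*)$. □

Inequality (7) is a version of the splitting criterion of deterministic annealing (Rose et al 1990).

### A.2 Uniqueness

We argue along sequences of problems, in which the sample, $n$, $p$ and $c$ may all vary. Error terms are uniform in $i$, and inequalities are asserted from some point of the sequence on. In this subsection, $p\ge2$, $\|z_i\|\le r$ and

$$\kappa\log p\to0,\qquad\text{where }\kappa=cr^2/\Delta^2 .$$

Consider an M-step in which each component has mass in both groups. Let $\bar z_{gj}$ be the mean of the $z_i$, $i\in I_j$, with weights proportional to $w_{ig}$. Put

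$$a_g=\sum_iw_{ig}b_i,\quad q_g=a_g(1-a_g),\quad v_g=\Delta e+\bar z_{g1}-\bar z_{g0},\quad\zeta_{ig}=z_i-\bar z_{gb_i}.$$

Then $\pi_1a_1+\pi_2a_2=\rho$, and

$$x_i-\mu_g=(b_i-a_g)v_g+\zeta_{ig},\qquad T_g=q_gv_gv_g'+W_g,$$

where $W_g=\sum_iw_{ig}\zeta_{ig}\zeta_{ig}'\preceq\sum_iw_{ig}z_iz_i'$. The largest eigenvalue $t_g$ of $T_g$ lies between $q_g\|v_g\|^2$ and $q_g\|v_g\|^2+r^2$. The other eigenvalues sum to at most $r^2$.

Let $\lambda_g$ be the largest eigenvalue of $\Sigma_g$, and write

$$R=\Delta^2/M,\qquad R_g=v_g'\Sigma_g^{-1}v_g,\qquad Q_{ig}=(x_i-\mu_g)'\Sigma_g^{-1}(x_i-\mu_g).$$

We have $r^2/m=\kappa R$, $t_g/M=(q_g+O(r/\Delta))R$ and $T_g\preceq\max(1,t_g/M)\Sigma_g$. Consequently,

$$R_g\ge\|v_g\|^2/\lambda_g\ge(1-o(1))R,\qquad q_gR_g\le\max\{1,(q_g+o(1))R\},\tag{8}$$

$$\Big|\sqrt{Q_{ig}}-|b_i-a_g|\sqrt{R_g}\Big|\le2\sqrt{\kappa R},\tag{9}$$

$$0\le\log\det\Sigma_g-\log(\lambda_gm^{p-1})\le\kappa R.\tag{10}$$

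With $\bar q=\pi_1q_1+\pi_2q_2\le1/4$, identity (6) gives

$$p\le\sum_g\pi_g\max(1,t_g/M)+\kappa R\le1+(\bar q+o(1))R.\tag{11}$$

In particular, $R\ge p$.

We call a sequence *separating* if, with suitable labels, $a_1\to0$ and $a_2\to1$. We call it *mixed* if $a_g-\rho\to0$ for both $g$.

**Lemma A.2** *Every sequence of local maximizers has a separating or a mixed subsequence.*

*Proof:* Label so that $a_1\le\rho\le a_2$. Pass to a subsequence on which $\rho,\pi_g,a_g,R,R_g$ converge, possibly to $\infty$.

We first record a consequence of $a_1\to0$. By (8), $a_1^2R_1=o(R)$. For $i\in I_0$, (9) then gives $Q_{i1}=o(R_2)$ and $Q_{i2}\ge(\rho_*^2-o(1))R_2$. Summing $w_{i2}=w_{i1}\varphi_2(x_i)/\varphi_1(x_i)$ over $I_0$ and using (10), we get

$$a_1\to0\quad\Longrightarrow\quad1-a_2\le(\lambda_1/\lambda_2)^{1/2}\exp(-\rho_*^2R_2/3).\tag{12}$$

Here $\lambda_1/\lambda_2\le MR_2/\|v_2\|^2\le R_2$. A symmetric statement holds when $a_2\to1$.

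*Case 1: $R\to\infty$.* If $a_1\to0$ or $a_2\to1$, the sequence is separating by (12). Otherwise both $q_g$ stay away from zero, and $R_g\sim R$ by (8). By (9),

$$\log(w_{i1}/w_{i2})=\text{const}-R(a_2-a_1)b_i+o(R).$$

Summing the weights over each group gives

$$\log\frac{a_2(1-a_1)}{a_1(1-a_2)}=R\,(a_2-a_1+o(1)).$$

The left side is bounded, so the sequence is mixed.

*Case 2: $R$ is bounded and some $R_g\to\infty$.* By symmetry, let $g=1$. Then (8) gives $a_1\to0$. By (11), $q_2$ stays away from zero, so $R_2$ is bounded and $\lambda_2\gtrsim\Delta^2$. On the other hand, $m\le\|v_1\|^2/R_1$, so $\lambda_1\le\max(m,t_1)=o(\Delta^2)$. Now (12) gives $q_2\to0$, a contradiction.

*Case 3: $R,R_1,R_2$ are bounded.* Then $\kappa R\to0$. By (9), each $\varphi_g(x_i)$ is constant on each group up to a factor $1+o(1)$. Hence $nw_{ig}$ equals $a_g/\rho_1+o(1)$ on $I_1$ and $(1-a_g)/\rho_0+o(1)$ on $I_0$. Inequality (7) can be rewritten as

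$$\sum_g\pi_g\nabla A_g'(T_g-\Sigma_g)\nabla A_g\le\frac1n\sum_i\Big(\sum_g\tau_{ig}A_g(x_i)\Big)^2 .$$

Take $\nabla A_g=\Sigma_g^{-1}v_g/\sqrt{R_g}$ and $A_g(\mu_g)=\beta_g/\pi_g$. By (6), the left side is at least $\sum_g\pi_g(q_gR_g-1)=p-1-o(1)$. The inner sum on the right is

$$\sum_gnw_{ig}\big(\beta_g+\pi_g(b_i-a_g)\sqrt{R_g}+o(1)\big).$$

If $a_1$ and $a_2$ have different limits, the limiting vectors $(1-a_g,a_g)$ are linearly independent. We can then choose constants $\beta_1,\beta_2$ for which this sum tends to zero on both groups, contradicting $p\ge2$. So the sequence is mixed. □

**Lemma A.3** *Two separating sequences of local maximizers for the same problems eventually coincide and are not spurious.*

*Proof:* For a separating sequence, (11) gives $R\to\infty$. Then (12) and its symmetric version give $q_gR_g\to0$. Thus (6) implies $p\le o(1)+r^2/m$, so $m\le2r^2/p$. Also $q_g\|v_g\|^2\le q_gR_g\lambda_g=o(\lambda_g)$, so $\lambda_g\le\max(m,t_g)$ implies $\lambda_g\le2r^2$. Together with $\lambda_g\le cm$, this shows that

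$$U:=\Delta^2/\max_g\lambda_g\ge\max(c,p)/(2\kappa).$$

Call component $j+1$ the *own* component of $i\in I_j$. For it, (9) gives $Q_{ig}\le9r^2/m\le9\kappa U$. Both maximizers therefore belong to

$$\mathcal C=\big\{\theta\in\Theta_c:\ \pi_1,\pi_2\ge\rho_*/2,\ \ U\ge\max(c,p)/(2\kappa),\ \ Q_{i,b_i+1}\le9\kappa U\text{ for all }i\big\}.$$

In natural coordinates $U$ is concave and $Q_{ig}$ is convex, so $\mathcal C$ is convex. It suffices to show that $\ell$ is strictly concave on $\mathcal C$ and that every point of $\mathcal C$ classifies correctly.

Let $Q_i^*$ be the value of $Q_{ig}$ for the other component. On $\mathcal C$, the triangle inequality through a point of the other group gives $Q_i^*\ge(1-5\sqrt\kappa)^2U$. The two log-determinants differ by at most $p\log c\le p\log p+c=o(U)$. Hence the posterior probability of the other component is at most $\exp(-Q_i^*/3)$, which tends to zero.

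Differentiate $h_g=\log(\pi_g\varphi_g)$ along a segment in natural coordinates. Then $\dot h_g$ is a polynomial of degree at most two, and $-\ddot h_g$ is the constant $N_g=\int\dot h_g^2\varphi_g$. We have

$$\ddot\ell=\sum_i\tau_{i1}\tau_{i2}\big(\dot h_1(x_i)-\dot h_2(x_i)\big)^2-\sum_gN_g\sum_i\tau_{ig}.$$

Expansion in Hermite polynomials and the Cauchy–Schwarz inequality give

$$\dot h_g(x_i)^2\le N_g\big(1+(Q_{ig}^2+p)/2\big)\le N_g(Q_i^*)^2.$$

So the first sum is $o(n)(N_1+N_2)$, while the second is at least $(\rho_*-o(1))n(N_1+N_2)$. Thus $\ddot\ell<0$. □

Let $u_g$ be a unit eigenvector of $T_g$ for $t_g$, with $u_g'e\ge0$. Let $\Pi_g$ be the projection onto $u_g^\perp$.

**Lemma A.4** *For a mixed sequence of M-steps, $\lambda_1=\lambda_2=M$, $\|\Pi_gv_g\|=O(r)$, $\|u_g-e\|=O(r/\Delta)$, and*

$$p=R\big(q-\pi_1\pi_2(a_1-a_2)^2+O(r/\Delta+\kappa)\big).\tag{13}$$

*For a mixed sequence of local maximizers, moreover,*

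$$\sum_i\tau_{i1}\tau_{i2}(b_i-\rho)^2\le(1+o(1))\,n\pi_1\pi_2\,q/p.\tag{14}$$

*Proof:* We have $t_g/M\sim qR$ for both $g$. Since $p\ge2$, the first inequality in (11) forces $t_g>M$, and then (6) gives (13). The bounds on $u_g$ follow from $q_g\|v_g\|^2\le t_g\le q_g(u_g'v_g)^2+r^2$.

For (14), apply (7) with $A_1(x)=\pi_2e'(x-\mu_1)/\Delta$ and $A_2(x)=-\pi_1e'(x-\mu_2)/\Delta$. Their difference at $x_i$ is $b_i-\rho+o(1)$, and the right side of (7) is at most $n\pi_1\pi_2/R$. □

**Proof of Proposition 2.1:** Otherwise there is a sequence of counterexamples with $\kappa p=o(\log p)$. By Lemmas A.2 and A.3, it yields a mixed sequence of local maximizers.

Lemma A.4 and (10) give $Q_{ig}=\|x_i-\mu_g\|^2/M+O(\kappa R)$ and show that the log-determinants differ by $O(\kappa R)$. Here $\kappa R=o(\log p)$. The part of $\mu_1-\mu_2$ orthogonal to $e$ has norm at most $2r$. Thus, for some $\alpha,\beta$ not depending on $i$,

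$$\log(w_{i1}/w_{i2})=\alpha+\beta(b_i+o(1))+o(\log p).$$

The two systems of weights give asymptotically equal mass to each group, so $|\alpha|+|\beta|=o(\log p)$. Since $\pi_1w_{i1}+\pi_2w_{i2}=1/n$, we obtain $nw_{ig}=p^{o(1)}$, and hence $\tau_{i1}\tau_{i2}=\pi_1\pi_2\,p^{o(1)}$. As $\sum_i(b_i-\rho)^2=nq$, inequality (14) reads $p^{1+o(1)}\le1+o(1)$. This is impossible for $p\ge2$. □

### A.3 The threshold

Put $L=\log n$. We first prove (4). Taking $k=\lceil\sqrt p\,\rceil$ gives $\omega\le2\sqrt p$, and (5) gives $y_*\ge L+\omega$. Conversely, an optimal fraction lies in $(0,1)$ for large $p$. Multiply its numerator and denominator so that $L+\omega\le k\le2(L+\omega)$. The resulting pair has $|s_j|\le\omega/\rho_*$, so it is stable at level $Kk$ for a large constant $K$. In particular, $y_*\to\infty$ and $y_*=O(\sqrt p)$.

For a standard normal $p\times k$ matrix, the largest singular value exceeds $\sqrt p+\sqrt k+t$ with probability at most $\exp(-t^2/2)$. When $k\le p$, the same bound holds for the probability that the smallest is below $\sqrt p-\sqrt k-t$ (Davidson and Szarek 2001, Theorem II.13). Let $Z_S$ be the matrix with columns $z_i$, $i\in S$. By union bounds, with probability tending to one,

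$$\max_i|e'z_i|\le2\sqrt L,\qquad\big|\,\|Z_S\beta\|-\sqrt p\,\big|\le3\sqrt{|S|L}\quad\text{for all }S\text{ and all unit }\beta.\tag{15}$$

From now on we argue deterministically on this event, with $r^2=2p$. Put $y=cp^2/(q\Delta^2)$ and suppose that $y\to\infty$ and $y=O(\sqrt p)$. Then $\kappa=2qy/p=O(p^{-1/2})$, so Section A.2 applies.

Consider a mixed sequence of M-steps with $\pi_1\le1/2$. By (13),

$$p/m=y\big(1+O(p^{-1/2}+\pi_1(a_1-a_2)^2)\big).\tag{16}$$

Thus $m\gtrsim\sqrt p$, $L=o(m)$, and $M\asymp\Delta^2/p$ exceeds $r^2$. Let $B_g$ be the restriction of $\Sigma_g$ to $u_g^\perp$. It is obtained from the restriction of $T_g$ by raising the eigenvalues below $m$ to $m$.

Lemma A.4 and (15) give $u_g'z_i=O(\sqrt L)$ and $u_g'(x_i-\mu_g)=\Delta(b_i-a_g)+O(\sqrt L)$. The eigenvector equation $q_g(u_g'v_g)\Pi_gv_g=-\Pi_gW_gu_g$ then gives $\|\Pi_gv_g\|=O(\sqrt{pL}/\Delta)=O(p^{-1/2})$. Since $R\sqrt L/\Delta=O(1)$,

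$$Q_{ig}=R(b_i-a_g)^2+(\Pi_g\zeta_{ig})'B_g^{-1}(\Pi_g\zeta_{ig})+O(1).\tag{17}$$

Finally, $w_{i2}\le2/n$ and (15) imply $\|\sum_iw_{i2}z_iz_i'\|=O(L)$. Therefore

$$B_2=mI,\qquad\|\bar z_{2j}\|^2=O(L).\tag{18}$$

**Lemma A.5** *Let $S$ have $k_j$ elements in $I_j$, where $k=k_0+k_1\le(1+o(1))y$ and $d=k_1/k-\rho\to0$. Suppose that*

$$\sum_i|\tau_{i1}-1_S(i)|=O(k/p).\tag{19}$$

*Then, for $i\in I_j$, the M-step of $\tau$ satisfies*

$$2\log\frac{\varphi_1(x_i)}{\varphi_2(x_i)}=2s_j-k\log\frac yk+O(pd^2)+\begin{cases}y-k+o(y),&i\in S,\\ -y/k_j+o(k+y/k),&i\notin S.\end{cases}$$

*Proof:* Since $2\sqrt y\le k+y/k=O(y)$, errors of size $o(\sqrt y)$ are negligible. These include $O(1)$, $O(\log y)$ and $O(\sqrt{pL}/m)$.

By (19), $a_1-\rho=d+O(1/p)$ and $\pi_1=O(p^{-1/2})$. Also $a_1-a_2=(a_1-\rho)/\pi_2$, so the sequence is mixed. By (13) and (16), $R=(p/q)(1+O(p^{-1/2}))$ and $p/m=y+O(1)$. As $s_j=pd(j-\rho)/q$,

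$$R\big[(j-a_2)^2-(j-a_1)^2\big]=2s_j+O(1+pd^2).$$

By (15) and (18), the quadratic form in (17) for $g=2$ is $(p+O(\sqrt{pL}))/m=y+o(\sqrt y)$.

For $g=1$, keep $\Pi_1$ fixed and replace the weights $w_{i1}$ by uniform weights on $S$. They change by $O(1/p)$ in $\ell^1$. So the means $\bar z_{1j}$ change by $O(p^{-1/2})$ and $W_1$ changes by $O(1)$ in trace norm. We may also discard the term $q_1\Pi_1v_1v_1'\Pi_1$, whose trace is $O(1/p)$.

The scalar functions $1/\max(\cdot,m)$ and $\log\max(\cdot,m)$ have Lipschitz constants $m^{-2}$ and $m^{-1}$. Hence $B_1^{-1}$ changes by $O(m^{-2})$ in Frobenius norm, and $\log\det B_1$ changes by $O(1/m)$. The quadratic form changes by $O(p/m^2+1/m)=O(1)$.

After these replacements, the matrix to be truncated is $W=\tilde ZH\tilde Z'/k$. Here $\tilde Z=\Pi_1Z_S$, and $H$ is the projection of rank $k-2$ that centers within each group. By (15), the Gram matrix of the vectors $\Pi_1z_l$, $l\in S\cup\{i\}$, is $pI+O(p\eta)$ in operator norm, where $\eta=\sqrt{kL/p}\to0$. So $W$ has $k-2$ nonzero eigenvalues, all equal to $(1+o(1))p/k$. Truncation preserves this because $m\le(1+o(1))p/k$. Consequently,

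$$\log\det\Sigma_1-\log\det\Sigma_2=k\log(y/k)+o(k)+O(\log y).$$

If $i\in S$, its centered vector $\zeta=\Pi_1\zeta_{i1}$ lies in the range of $W$, and $\zeta'W^+\zeta=kH_{ii}=k(1-1/k_j)$. The quadratic form is thus $k+o(k)+O(1)$.

If $i\notin S$, then (15) and the Gram estimate give

$$\|\zeta\|^2=p+(1+o(1))p/k_j+O(\sqrt{pL}).$$

The coefficient vector of $\zeta$ in terms of the $\Pi_1z_l$ has norm at most $\sqrt2$ and is orthogonal to the range of $H$. So the projection of $\zeta$ on the range of $W$ has squared norm $O(p\eta^2)=o(km)$. The quadratic form is thus $y+y/k_j+o(k+y/k)$.

Substituting these estimates in (17) proves the lemma. □

**Proof of Proposition 2.2:** If $k\le(1+o(1))y$, replacing $y$ by $(1+\varepsilon)y$ increases the left sides of (2) and (3), respectively, by

$$\varepsilon y-k\log(1+\varepsilon)\gtrsim y\qquad\text{and}\qquad\varepsilon y/k_j+k\log(1+\varepsilon)\gtrsim k+y/k.\tag{20}$$

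*Part (b).* Here $y=(1+\varepsilon)y_*$. Let $S$ be the chosen set. By (5), $p|d|=O(y)$, so $pd^2=O(1)$. Consider

$$\mathcal B=\{\tau:\ \tau_{i1}\ge1-1/p\text{ for }i\in S,\quad\tau_{i1}\le k/(np)\text{ for }i\notin S\}.$$

Lemma A.5 applies uniformly in $S$ and in $\tau\in\mathcal B$. With (2), (3) and (20), it shows that $\varphi_1(x_i)/\varphi_2(x_i)$ is of larger order than $np$ on $S$, and is $o(1/p)$ outside $S$. Since $\pi_1/\pi_2\sim k/n$, Lemma A.1(b) gives a local maximizer with cluster $S$.

Its density is everywhere at most $m^{-p/2}\varphi(0;0,I)$, and $m\to\infty$. The mixture with weights $\rho_j$, means $j\Delta e$ and identity scatter has density at least $\rho_*\exp(-p)\varphi(0;0,I)$ at every observation. So this local maximizer is not global.

*Part (a).* Suppose that it fails along a sequence with $y\le(1-\varepsilon)y_*$. Proposition 2.1 forces $y\to\infty$. Lemmas A.2 and A.3 provide a mixed sequence of local maximizers, which we label so that $\pi_1\le1/2$.

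Let $S=\{i:\tau_{i1}>1/2\}$. By (14),

$$\sum_i|\tau_{i1}-1_S(i)|\le2\sum_i\tau_{i1}\tau_{i2}=O(n\pi_1/p).$$

Therefore $k=|S|\sim n\pi_1$, condition (19) holds, and $d\to0$. In particular, $k_0,k_1\ge1$.

We claim that $k\le(1+o(1))y$. Otherwise $k\ge(1+\delta)y$ along a subsequence, for some $\delta>0$. By (15), (16) and (19), for some $\delta'>0$,

$$\Big\|\sum_iw_{i1}z_iz_i'\Big\|\le\big(\sqrt{p/k}+3\sqrt L\big)^2+O(1)\le(1-\delta')m.$$

Hence $B_1=mI$ and $\|\bar z_{10}\|^2=O(m)$. For $i\in I_0$, (17) and (18) give

$$\log(w_{i1}/w_{i2})=\text{const}+z_i'(\bar z_{10}-\bar z_{20})/m+O(1).$$

Let $\nu_g$ be the probability on $I_0$ proportional to $w_{ig}$. Averaging under $\nu_1$ and $\nu_2$ and subtracting, we find that their symmetrized Kullback–Leibler divergence is

$$\|\bar z_{10}-\bar z_{20}\|^2/m+O(1)=O(1).$$

But (19) gives $\nu_1(S)\to1$ and $\nu_2(S)\to0$, so this divergence tends to infinity. The claim follows, and Lemma A.5 applies.

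By (19), each group contains an $i\in S$ with $\tau_{i2}=O(1/p)$ and an $i\notin S$ with $\tau_{i1}=O(k/(np))$. At these points, $\varphi_1/\varphi_2\gtrsim np/k$ and $\varphi_1/\varphi_2=O(1/p)$, respectively. By Lemma A.5, inequality (2) holds up to an error $o(y)+O(pd^2)$, and (3) holds up to an error $o(k+y/k)+O(pd^2)$.

Use the first of these for the $j$ with $s_j\le0$. Since $|s_j|\ge p|d|$ and $d\to0$, we get $p|d|=O(y)$, and so $pd^2=O(1)$. By (20), the pair $(k_0,k_1)$ is stable at level $(1+\varepsilon)y<y_*$. This contradicts the definition of $y_*$. □

### A.4 Small separation

**Proof of Proposition 2.3:** By standard normal concentration, we may assume that, uniformly in $i\ne l$,

$$\|z_i\|^2\sim p,\qquad\|z_i-z_l\|^2\sim2p,\qquad e'z_i=o(\sqrt p).$$

We may also assume that $n^{-1}\sum_iz_iz_i'=I+o(1)$ in operator norm and that the two group averages of the $z_i$ have norm $o(1)$.

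Fix $l$ and $c$, and put $\eta=1/(cp^2)$. Let $\mathcal B$ be defined by $\tau_{l1}\ge1-\eta$ and $\tau_{i1}\le\eta/n$ for $i\ne l$. On $\mathcal B$,

$$\operatorname{tr}T_1+\|\mu_1-x_l\|^2=O(1/(cp)),\qquad W_2=I+o(1),\qquad v_2=\Delta e+o(1).$$

By (6), $m\le1+o(1)$ and $cm\ge1-o(1)$. Hence $\Sigma_1=mI$, $\log\det\Sigma_2=o(p)$ and

$$(1-o(1))I\preceq\Sigma_2\preceq\Delta^2ee'+3I.$$

Also $cm\le t_2\le p$, since otherwise the sum in (6) would be smaller than $p$. Thus $1/\eta\le p^3/m$.

At $x_l$ we have $Q_{l1}=o(1)$ and $Q_{l2}\ge p/4$. So

$$2\log(\varphi_1/\varphi_2)(x_l)\ge p/5+p\log(1/m).$$

For $i\ne l$, the bound $\log(1/m)\le1/m-1$ gives

$$2\log(\varphi_1/\varphi_2)(x_i)\le(1+o(1))p-(2+o(1))\frac pm+p\log\frac1m\le-(1-o(1))\frac pm.$$

Since $\pi_1\sim1/n$ and $\log n=o(p)$, the new posterior probabilities satisfy the inequalities defining $\mathcal B$ strictly, uniformly in $l$ and $c$. Lemma A.1(b) completes the proof. □
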